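# Optimal-Rate Parameter Recovery from Likelihood Gaps in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the likelihood of one trajectory determines the kernels of a partially observable Markov decision process (POMDP). Zhang, Amin, Zhang and Jaillet (2026) proved that every candidate with likelihood gap at most $G$ has error $O(\sqrt{(G+\log n+\log(1/\delta))/n})$ with probability $1-\delta$. We remove the $\log n$ under their hypotheses, in both the undercomplete and overcomplete regimes. The constants remain polynomial, the kernels may have zero entries, and the resulting dependence on $n$, $G$ and $\delta$ is optimal. We also replace invertibility of the transition matrices by a weaker condition, which can hold when all of them have rank two. In the overcomplete regime, we eliminate a factor exponential in the observation horizon. A companion bound, which retains the logarithm, covers arbitrary adaptive policies without any mixing assumption.

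## 1 Introduction

A POMDP describes an agent that controls a system while seeing only noisy observations of its state. Belief updates and model-based planning require the transition and observation kernels, which must usually be estimated from data.

The standard estimators are spectral or likelihood-based. Because the likelihood is nonconcave, it is often maximized only approximately. It is therefore useful to have recovery guarantees for every model of high likelihood, however it was found.

### 1.1 Motivation

Zhang et al. (2026, Theorems 3.14 and 3.29) gave such a guarantee. For a trajectory of length $n$ and a model with $d$ parameters, every candidate with likelihood gap at most $G$ has error at most

$$\mathrm{poly}\cdot\sqrt{\frac{G+d\log n+\log(1/\delta)}{n}}.\tag{1}$$

For the maximum-likelihood estimator (MLE), this gives the rate $\sqrt{\log n/n}$. The logarithm comes from a union bound over a grid. The usual remedy is a quadratic expansion of the log-likelihood, but that is unavailable here. The true kernels may have zero or arbitrarily small entries, so likelihood ratios are unbounded near the truth.

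These theorems also assume invertible transition matrices and particular behavior policies. Their authors ask whether both restrictions can be weakened. We address the three issues together: does a small likelihood gap imply recovery at the exact parametric rate, and under what conditions on the transitions and the policy?

### 1.2 Related work

**Spectral methods.** Azizzadenesheli et al. (2016) analyze a spectral estimator under full-rank observation and transition kernels. Shaw et al. (2026) allow some actions to be singular. Their identification step uses the full-rank actions, and their guarantee is for infinite data. Our transition condition is a quantitative form of the uniqueness criterion of Jiang and Sidiropoulos (2004) for tensor decompositions with one full-rank factor.

**Likelihood-based methods for HMMs.** For hidden Markov models (HMMs), Bickel et al. (1998) prove asymptotic normality of the MLE at regular interior parameters. Lehéricy (2021) gives finite-sample bounds on prediction error, with logarithmic factors. Pham et al. (2026) obtain recovery rates, up to logarithms, for Gaussian HMMs observed through independent trajectories of fixed length. Abraham et al. (2023) determine minimax rates for two-state HMMs.

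**Likelihood-based methods for POMDPs.** Liu et al. (2022) use Hellinger martingale bounds for episodic learning. The closest work is Zhang et al. (2026), who combine such bounds with the robust Kruskal theorem of Bhaskara et al. (2014). We reuse their rounding of parameters, their backward-excitation assumption, and their argument for conditioning the belief matrix. Our bound for adaptive policies has the form of the excitation condition of Lai and Wei (1982) in stochastic regression.

### 1.3 Contributions

**The optimal rate in both regimes.** We replace $d\log n+\log(1/\delta)$ in (1) by $d\log^3d+\log d\,\log(1/\delta)$. The MLE therefore attains the rate $n^{-1/2}$ without positivity assumptions. The main idea is that, near the truth, the likelihood can be approximated by that of a Markov chain on long segments. Its transition probabilities are rational functions of the parameters, with degree independent of $n$.

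**Recovery with singular transitions.** In the undercomplete regime, it suffices that the transition matrices jointly span $\mathbb R^{|\mathcal S|}$ and that no two states have the same transitions under every action. The second condition cannot be dropped. In the overcomplete regime, we also allow singular transitions, and we remove the factor $|\Omega|^{m/2}$ incurred by the earlier proof at observation horizon $m$.

**More general behavior policies.** The optimal rate holds for closed-loop block policies. For arbitrary history-dependent policies, we bound the error through the realized belief matrix.

### 1.4 Paper organization

Section 2 fixes notation. Section 3 gives the general theorem and applies it to the two regimes. Sections 4 and 5 discuss the results and their limits. Proofs are in the appendices.

## 2 Problem setup

The state, action and observation spaces $\mathcal S,\mathcal A,\Omega$ are finite. Put $S=|\mathcal S|\ge2$, $A=|\mathcal A|$, $K=\max\{S,|\Omega|\}$ and $d=AS^2+S|\Omega|+S$. A parameter $\theta$ consists of an initial law $\mu_\theta$ and column-stochastic matrices $O_\theta$ and $T_\theta^a$. The set $\Theta$ contains all such parameters, and a star marks the true one.

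At time $t$, the state $s_t$ emits $o_t$. The policy $\pi$ then draws $a_t$ given $(o_{1:t},a_{1:t-1})$, and the state moves according to $T^{a_t}$. With $D_{\theta,o}=\operatorname{diag}(O_\theta(o\mid\cdot))$, define

$$\ell_n(\theta)=\log\big(\mathbf 1^\top T_\theta^{a_n}D_{\theta,o_n}\cdots T_\theta^{a_1}D_{\theta,o_1}\mu_\theta\big),\qquad \operatorname{gap}(\theta)=\ell_n(\theta^*)-\ell_n(\theta).$$

If $\mathbb P_\theta$ is the law of the observed trajectory, then $e^{-\operatorname{gap}(\theta)}=\mathbb P_\theta/\mathbb P_*$.

Write $\|\cdot\|_1$ for the sum of absolute entries and $\|\cdot\|$ for the largest $\ell_1$ norm of a column. The recovery error is

$$\operatorname{err}(\theta)=\min_{P}\max\Big\{\|O_\theta-O_*P\|,\ \max_a\|T_\theta^a-P^\top T_*^aP\|\Big\},$$

where $P$ ranges over permutation matrices. The entrywise error used by Zhang et al. (2026) is at most $S\operatorname{err}(\theta)$.

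A matrix $M$ is *$\gamma$-injective* if $\|Mx\|_1\ge\gamma\|x\|_1$ for all $x$. A matrix with $S$ independent columns is $(\sigma_{\min}(M)/\sqrt S)$-injective. Let $\operatorname{sep}(M)$ be the least $\ell_1$ distance between two of its columns. The Hellinger distance is $\mathsf h(P,Q)=\|\sqrt P-\sqrt Q\|_2$, so that $\mathsf h^2\le\|P-Q\|_1\le2\mathsf h$. The letters $c,C$ denote positive universal constants.

Divide time into blocks of $H$ steps, and let $N=\lfloor n/H\rfloor$. Let $Y_i$ record the observations and actions of block $i$. The predictive belief $b_i$ is the true law of the first state of block $i$ given $Y_{1:i-1}$.

A *probe* is an action string $u$ of length $0\le j<H$. Column $s$ of $M_\theta^u$ is the law of $o_{1:j+1}$ when $s_1=s$ and the actions $u$ are imposed. For a set $\mathcal U$ of probes, the coverage of block $i$ is

$$p_i=\min_{u\in\mathcal U}\ \min_{o_{1:|u|}}\ \prod_{t=1}^{|u|}\pi(u_t\mid Y_{1:i-1},o_1,u_1,\dots,o_t).$$

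## 3 Main result

### 3.1 From likelihood gaps to recovery errors

We first isolate the algebraic property needed by the statistical argument. Sections 3.2 and 3.3 verify it with explicit constants.

**Assumption 3.1 (Informative probes).** There are $\gamma,\iota\in(0,1]$ such that $M_*^u$ is $\gamma$-injective for some $u\in\mathcal U$, and

$$\max_{u\in\mathcal U}\|M_*^u-M_\theta^uX\|\ge\iota\operatorname{err}(\theta)\qquad\text{for all }\theta\in\Theta,\ X\in\mathbb R^{S\times S}.$$

Let $\lambda=\lambda_{\min}(\sum_{i\le N}p_ib_ib_i^\top)$.

**Lemma 3.2.** Under Assumption 3.1, for every policy and every $\theta$,

$$\mathbb E_*\exp\Big(-\tfrac12\operatorname{gap}(\theta)+\tfrac18\lambda\iota^2\operatorname{err}(\theta)^2\Big)\le1.$$

**Theorem 3.3 (Adaptive policies).** Under Assumption 3.1, for every policy, $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$ all $\theta\in\Theta$ satisfy

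$$\tfrac18\lambda\iota^2\operatorname{err}(\theta)^2\le\operatorname{gap}(\theta)+2d\log(Kn+1)+2\log(1/\delta)+3.$$

*Proof.* See Appendix A for both statements.

To remove the logarithm, we use three assumptions on the data-generating process.

**Assumption 3.4 (Block policy).** The policy applies the same rule in every block, and this rule uses only the current block's record. Moreover, $p_i\ge p>0$.

**Assumption 3.5 (Ergodicity).** The laws of the latent state after $\tau$ blocks, from any two initial states, are within $1/4$ in total variation. We write $\nu_*$ for the stationary law at block boundaries.

**Assumption 3.6 (Backward excitation).** There are $L\ge1$ and $\eta\in(0,1]$ such that, starting from $\nu_*$, we have $\mathbb E|x^\top b_{L+1}|\ge\eta\|x\|_2$ for all $x\in\mathbb R^S$.

Assumption 3.6 is the condition of Zhang et al. (2026), with $L$ counted in blocks. In terms of their mixing constants, one can take $\tau=\lceil\log(8G(\pi))/\log(1/\rho(\pi))\rceil$.

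**Lemma 3.7.** Under Assumptions 3.4–3.6, there is $N_1\le\mathrm{poly}(S,L,\tau,1/\eta)$ with the following property. For any initial law, if $N\ge N_1\log(2/\delta)$, then $\lambda\ge p\eta^2N/16$ with probability at least $1-\delta$.

*Proof.* See Appendix A.

For the rest of the paper, set

$$\Gamma=d\log^3d+\log d\,\log(1/\delta).$$

**Theorem 3.8 (Optimal rate).** Suppose Assumptions 3.1 and 3.4–3.6 hold. Let $\delta\in(0,1)$, and suppose that

$$n\ge\mathrm{poly}(d,H,L,\tau,1/p,1/\eta,1/\gamma,1/\iota)\,\log(2/\delta)$$

for a universal polynomial. With probability at least $1-\delta$, all $\theta\in\Theta$ satisfy

$$\operatorname{gap}(\theta)\ \ge\ c\,p\eta^2\iota^2\,\frac nH\operatorname{err}(\theta)^2-C\Gamma.$$

In particular, simultaneously for all $G\ge0$ and all $\theta$ with $\operatorname{gap}(\theta)\le G$,

$$\operatorname{err}(\theta)\le\frac{C}{\eta\iota}\sqrt{\frac{H(G+\Gamma)}{pn}}.\tag{2}$$

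*Proof.* See Appendix C.

The next proposition shows that the dependence on $n$, $G$ and $\delta$ cannot be improved. To see this, take $t^2$ of order $qG/n$ in (i), and of order $q\log(1/\delta)/n$ in (ii).

**Proposition 3.9.** Suppose a column of some true kernel has two entries at least $q>0$. For $0<t\le\min\{q/2,\operatorname{sep}(O_*)/4\}$, there is $\theta_t$ with $\operatorname{err}(\theta_t)=2t$ such that, under every policy:

(i) $\mathbb P_*(\operatorname{gap}(\theta_t)>G)\le\exp(3nt^2/q-G)$ for all $G\ge0$.

(ii) Under one of $\theta^*$ and $\theta_t$, any given estimator has error at least $t$ with probability at least $\frac14\exp(-3nt^2/q)$.

*Proof.* See Appendix E.

We now give the condition that replaces invertibility. For column-stochastic $U,V$ with $S$ columns, let $\kappa(U,V)$ be the largest $\kappa\in[0,1]$ such that

$$\|U\operatorname{diag}(x)V^\top-R\|_1\ge\kappa\,(\|x\|_1-\|x\|_\infty)\tag{3}$$

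for all $x\in\mathbb R^S$ and all $R$ of rank at most one. Thus $\kappa>0$ says, quantitatively, that a combination of the product laws $U_sV_s^\top$ is a product only if it involves a single state. Let $\mathbf T_*$ be the vertical stack of the matrices $T_*^a/A$.

**Lemma 3.10.**

(a) If one of $U,V$ is $\gamma$-injective and the other has separation $\Delta$, then $\kappa(U,V)\ge\gamma\Delta/8$.

(b) Suppose $M_*^w$ is $\gamma$-injective and $\kappa=\kappa(O_*,\mathbf T_*)>0$. Then $\mathcal U=\{w\}\cup\{aw:a\in\mathcal A\}$ satisfies Assumption 3.1 with $\iota=c\gamma^3\kappa^2/A$.

*Proof.* See Appendix D.

### 3.2 Undercomplete POMDPs ($|\mathcal S|\le|\Omega|$)

Let $\sigma_O=\sigma_{\min}(O_*)$ and $\Delta_T=\operatorname{sep}(\mathbf T_*)$. Let $\bar\sigma_T$ be the $S$-th singular value of the horizontal concatenation $[T_*^a]_{a\in\mathcal A}$.

**Theorem 3.11.** Let $\pi$ depend only on the current observation, with $\pi(a\mid o)\ge\pi_{\min}>0$. Suppose the latent chain is ergodic, with mixing time $\tau$ and least stationary probability $\nu_{\min}>0$. Suppose also that $\sigma_O,\bar\sigma_T,\Delta_T>0$, and that

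$$n\ge\mathrm{poly}(d,\tau,1/\pi_{\min},1/\nu_{\min},1/\sigma_O,1/\bar\sigma_T,1/\Delta_T)\log(2/\delta).$$

With probability at least $1-\delta$, for all $G\ge0$ and all $\theta$ with $\operatorname{gap}(\theta)\le G$,

$$\operatorname{err}(\theta)\le\frac{CAS^{5/2}}{\pi_{\min}^{3/2}\,\nu_{\min}\,\bar\sigma_T\,\Delta_T^2\,\sigma_O^6}\sqrt{\frac{G+\Gamma}{n}}.$$

*Proof.* See Appendix D.

If $\sigma_{\min}(T_*^a)\ge\sigma_T$ for every $a$, then $\bar\sigma_T,\Delta_T\ge\sigma_T$. Theorem 3.11 therefore strengthens Theorem 3.14 of Zhang et al. (2026). It also covers the relaxation in their appendix, which requires $\bar\sigma_T>0$ and $\operatorname{rank}\mathbf T_*=S$.

The new condition is strictly weaker than either. Take $\mathcal S=\mathcal A=\{0,\dots,S-1\}$ with $S\ge3$, and let

$$T_*^ae_s=\Big(1-\frac{s}{S-1}\Big)e_a+\frac{s}{S-1}\,e_{(a+1)\bmod S}.$$

Then $\bar\sigma_T\ge1$, $\Delta_T=2/(S-1)$, and the latent chain has all transition probabilities at least $\pi_{\min}$. Yet $\mathbf T_*$ and every $T_*^a$ have rank two.

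The separation condition is necessary.

**Proposition 3.12.** Suppose $\mu_*$ and all $T_*^a$ have positive entries, $\operatorname{sep}(O_*)>0$, and $\Delta_T=0$. Then some $\theta$ with $\operatorname{err}(\theta)>0$ has the same likelihood as $\theta^*$ on every trajectory.

*Proof.* See Appendix E.

### 3.3 Overcomplete POMDPs ($|\mathcal S|>|\Omega|$)

**Theorem 3.13.** Assumption 3.1 holds in each of the following cases.

(i) All $\sigma_{\min}(T_*^a)\ge\sigma_T>0$, and $\Delta_O=\operatorname{sep}(O_*)>0$. For each $a$, the set $\mathcal U$ contains a probe $aa'w$, where $a'$ and $w\in\mathcal A^{m-1}$ may depend on $a$, and $M_*^w$ has $S$-th singular value at least $\sigma_M>0$. One can take

$$\gamma=\kappa_0,\qquad\iota=c\kappa_0^6,\qquad\text{where }\kappa_0=\frac{\sigma_M\sigma_T^2\Delta_O}{8S^{3/2}}.$$

(ii) The set $\mathcal U$ contains $w$ and all $aw$, where $M_*^w$ is $\gamma$-injective, and $\kappa=\kappa(O_*,\mathbf T_*)>0$. One can take $\iota=c\gamma^3\kappa^2/A$.

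In either case Theorem 3.3 applies. Under Assumptions 3.4–3.6, so does Theorem 3.8.

*Proof.* See Appendix D.

Case (i), with $H=m+2$, contains the setting of Theorem 3.29 of Zhang et al. (2026). Compared with that theorem, (2) has no $\log n$, and its explicit dependence on $m$ is only $\sqrt{m+2}$. Case (ii) allows every transition matrix to be singular. For example, by Lemma 3.10(a), $\kappa>0$ whenever $\Delta_O>0$ and the $T_*^a$ have no common nonzero null vector.

## 4 Discussion

Theorem 3.8 bounds the entire log-likelihood surface above by a quadratic in the recovery error, with an offset independent of $n$. Any optimizer with a bounded gap therefore attains the parametric rate, including one restricted to a structured class containing the truth. The mixing time enters only the sample-size threshold, and that threshold does not depend on $G$.

## 5 Limitations and future work

We do not claim that the powers of the dimensions and conditioning parameters are optimal. The number of states is assumed known, and finding a candidate with a small gap is a separate computational problem.

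The logarithm remains for general adaptive policies, and we do not know how much of it is necessary there. We also do not show that $\kappa>0$ is necessary for every overcomplete model.

## Appendix A. Adaptive policies and belief conditioning

**Proof of Lemma 3.2.** Let $\hat b_i$ be the belief computed under $\theta$, chosen arbitrarily on histories of zero likelihood. Let $h_i$ be the Hellinger distance between the two conditional laws of $Y_i$ given $Y_{1:i-1}$.

The square root of the conditional likelihood ratio of $Y_i$ has conditional mean $1-h_i^2/2\le e^{-h_i^2/2}$. For an incomplete final block, this mean is at most one. Hence

$$\mathbb E_*\exp\Big(-\tfrac12\operatorname{gap}(\theta)+\tfrac12\sum_ih_i^2\Big)\le1.$$

It remains to prove $\sum_ih_i^2\ge\lambda\iota^2\operatorname{err}(\theta)^2/4$. We may assume $\lambda>0$.

For $u\in\mathcal U$, marginalize $Y_i$ to its first $|u|+1$ observations and $|u|$ actions. Keeping only outcomes whose actions equal $u$ gives

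$$4h_i^2\ge p_i\|M_*^ub_i-M_\theta^u\hat b_i\|_1^2.$$

Set $\Sigma=\sum_ip_ib_ib_i^\top$ and $X=\sum_ip_i\hat b_ib_i^\top\Sigma^{-1}$. Then

$$M_*^u-M_\theta^uX=\sum_ip_i(M_*^ub_i-M_\theta^u\hat b_i)\,b_i^\top\Sigma^{-1}.$$

By Cauchy–Schwarz, the squared $\ell_1$ norm of column $s$ is at most $4(\sum_ih_i^2)(\Sigma^{-1})_{ss}\le4\sum_ih_i^2/\lambda$. Assumption 3.1 finishes the proof. ∎

**Proof of Theorem 3.3.** Round every entry of $\theta$ up to a multiple of $1/(Kn)$, and normalize each column. The resulting parameter $\theta'$ lies in a fixed set $\mathcal N$ of size at most $(Kn+1)^d$. Entrywise, $\theta'\ge\theta/(1+1/n)$. Each path probability has $2n$ model factors, so

$$\operatorname{gap}(\theta')\le\operatorname{gap}(\theta)+2,\qquad\operatorname{err}(\theta)\le\operatorname{err}(\theta')+2/n.\tag{4}$$

Lemma 3.2, Markov's inequality and a union bound show that, with probability at least $1-\delta$,

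$$\tfrac14\lambda\iota^2\operatorname{err}(\theta')^2\le\operatorname{gap}(\theta')+2\log(|\mathcal N|/\delta)\qquad\text{for all }\theta'\in\mathcal N.\tag{5}$$

Combine (4) and (5), using $\lambda\le n$. ∎

**Proof of Lemma 3.7.** We follow the argument of Zhang et al. (2026). Let $\mathcal F_i=\sigma(Y_{1:i-1})$ and $g=L+\tau\lceil\log_2(2/\eta)\rceil$. For $i>g$, given $\mathcal F_{i-g}$, the first state of block $i-L$ has a law $\nu$ with $\|\nu-\nu_*\|_1\le\eta/2$.

The quantity

$$\mathbb E_\nu|x^\top b_{L+1}|=\sum_y\Big|\sum_sx_s\,\mathbb P_\nu(Y_{1:L}=y,\ s_{LH+1}=s)\Big|$$

differs from its value at $\nu_*$ by at most $\|x\|_2\|\nu-\nu_*\|_1$. Conditional Jensen therefore gives $\mathbb E[\,|x^\top b_i|\mid\mathcal F_{i-g}]\ge\eta\|x\|_2/2$, and so $\mathbb E[b_ib_i^\top\mid\mathcal F_{i-g}]\succeq\eta^2I/4$. If $N\ge2g$, these conditional expectations sum to at least $N\eta^2I/8$.

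Along each residue class modulo $g$, the centered matrices are martingale differences with entries bounded by one. By Azuma's inequality, every entry of every class sum has magnitude at most $N\eta^2/(16Sg)$, except with probability $2gS^2\exp(-N\eta^4/(512S^2g))$. On this event, the total deviation has spectral norm at most $N\eta^2/16$. Finally, use $p_i\ge p$. ∎

## Appendix B. Two auxiliary lemmas

The first lemma is a blockwise form of belief contraction, due to Golowich et al. (2022). We include a proof of the form we need. Kim and Mehta (2023) also use decay of likelihood-ratio variances to prove filter stability.

**Lemma B.1.** Fix a model and a block policy. Suppose the kernel $W$ from the first state of a block to its record is $\gamma$-injective. For an initial law $b$, let $\mathrm{post}_b$ be the law of the state after $k$ blocks given $Y_{1:k}$. For any strictly positive initial law $\nu$,

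$$\mathbb E_b\|\mathrm{post}_b-\mathrm{post}_\nu\|_1\le(\min_s\nu_s)^{-1/2}(1-\gamma^2/2)^{k/2}.$$

*Proof.* Work under $\nu$, and let $X_i$ be the state after $i$ blocks. Define

$$g_i=\mathbb E[b(X_0)/\nu(X_0)\mid Y_{1:i},X_i],\qquad V_i=\operatorname{Var}(g_i\mid Y_{1:i}).$$

By Bayes' rule, the left side of the claim equals $\mathbb E|g_k-\mathbb E[g_k\mid Y_{1:k}]|$, which is at most $\mathbb E\sqrt{V_k}$. Also $V_0\le1/\min_s\nu_s$. The Markov property gives $g_{i+1}=\mathbb E[g_i\mid Y_{1:i+1},X_{i+1}]$, so $V_{i+1}\le\operatorname{Var}(g_i\mid Y_{1:i+1})$.

Fix $Y_{1:i}$ with $V_i>0$. Let $u_0$ be the conditional law of $X_i$. Let $z(X_i)$ be $g_i$ standardized to conditional mean zero and variance one. Put $u_1=u_0z$ and $u_2=u_0z^2$. Then

$$\mathbb E\big[\sqrt{V_{i+1}/V_i}\mid Y_{1:i}\big]\le t:=\sum_y\sqrt{Wu_0(y)\,Wu_2(y)-Wu_1(y)^2}.$$

For each $y$, form the vector in $\mathbb R^3$ whose coordinates are this square root, $|W(u_0-u_2)(y)|/2$ and $|Wu_1(y)|$. Its Euclidean norm is $W(u_0+u_2)(y)/2$, and these norms sum to one. The triangle inequality and injectivity give

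$$t^2+\gamma^2\big(\tfrac14\|u_0-u_2\|_1^2+\|u_1\|_1^2\big)\le1.$$

Since $|1-z^2|/2+|z|\ge(1+z^2)/2$, we have $\frac12\|u_0-u_2\|_1+\|u_1\|_1\ge1$. Hence $t^2\le1-\gamma^2/2$. Iterating proves the claim. ∎

The second lemma collects published empirical-process bounds.

**Lemma B.2.**

(a) Let $\mathcal G$ be a finite class of functions bounded in absolute value by $B$, with VC-subgraph dimension at most $V\ge1$. Suppose $\max_g\mathbb Eg^2\le v$ and $\mathbb E\max_gg^2\le\Lambda v$, where $\Lambda\ge3$. For i.i.d. $Z_1,\dots,Z_I$, with probability at least $1-e^{-t}$,

$$\max_{g\in\mathcal G}\sum_{i=1}^I\big(g(Z_i)-\mathbb Eg\big)\le C\big(\sqrt{Ivu}+Bu\big),\qquad u=V\log\Lambda+t.$$

(b) Consider sets indexed by $d$ real parameters. Suppose that membership of each point is decided by one polynomial inequality of degree at most $D$ in the parameters. Then their VC dimension is at most $Cd\log(2D)$.

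In (a), the expectation is bounded by Chernozhukov et al. (2014, Corollary 5.1), using the covering bound of van der Vaart and Wellner (1996, Theorem 2.6.7). The deviation is bounded by the inequality of Bousquet (2002). Part (b) is the consequence of Warren's sign-pattern bound derived by Goldberg and Jerrum (1995).

## Appendix C. Proof of Theorem 3.8

Put $\Delta_\theta^2=p\eta^2\iota^2\operatorname{err}(\theta)^2/64$. By (4), it suffices to prove

$$\operatorname{gap}(\theta)\ge cN\Delta_\theta^2-C\Gamma\qquad\text{for all }\theta\in\mathcal N.\tag{6}$$

We prove this with failure probability $C\delta$ and then rescale $\delta$.

**Step 1: Localizing.** We may assume $n>K$, so $|\mathcal N|\le n^{2d}$. By (5) and Lemma 3.7, with probability at least $1-2\delta$,

$$\operatorname{gap}(\theta)\ge N\Delta_\theta^2-4d\log n-2\log(1/\delta)\qquad\text{on }\mathcal N.$$

This proves (6) if $\delta\le n^{-d}$. From now on, assume $\delta>n^{-d}$. The display then settles every $\theta$ with $N\Delta_\theta^2\ge12d\log n$.

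Let $\mathcal B$ consist of $\theta^*$ and the remaining points of $\mathcal N$, each relabeled so that the identity permutation attains $\operatorname{err}$. Their kernel entries are within

$$r=C\sqrt{d\log n/(Np\eta^2\iota^2)}$$

of the true ones. For these points, (6) is automatic when $\operatorname{gap}(\theta)>d\log n$.

Call $k=\lceil160(N_1+\tau+(p\gamma)^{-2})\,d\log n\rceil$ consecutive blocks a *segment*. The data consist of $J=\lfloor N/k\rfloor$ segment records $x_1,\dots,x_J$ and a shorter remainder $x_+$. The polynomial lower bound on $n$ can be chosen so that

$$\xi:=6kHKr\le n^{-1/4}\le c\min\{p\gamma,\eta\},\qquad J\ge5.$$

Set $\varepsilon=n^{-9d}$.

**Step 2: Reducing the degree.** For functions $f_\theta$ on a finite set, define

$$[\![f]\!]=\sum_z\max_{\theta\in\mathcal B}|f_\theta(z)|.$$

Let $f_\theta$ be the law of any function of a path of at most $3k$ blocks, including its latent states and terminal state. Assume the initial law does not depend on $\theta$.

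A path probability has at most $6kH$ kernel factors. Write each as its true value plus a deviation, and let $f_\theta^{(j)}$ collect the terms with $j$ deviations. Bound each deviation by $r$, and sum out the path variables from last to first. A deviation contributes at most $Kr$, and every other factor contributes one. Thus

$$[\![f^{(j)}]\!]\le\binom{6kH}{j}(Kr)^j\le\xi^j,\qquad[\![f]\!]\le2,\qquad[\![f-f_*]\!]\le2\xi.\tag{7}$$

For $j\ge1$, the function $f_\theta^{(j)}$ has total mass zero, because $f$ has mass one along the line from $\theta^*$ to $\theta$.

Since $\xi^{40d}\le n^{-10d}$, we can choose a function $e>\sum_{j>40d}\max_{\theta\in\mathcal B}|f_\theta^{(j)}|$ with $\|e\|_1\le n^{-10d}$. Define

$$\bar f_\theta=\frac{e+\sum_{j\le40d}f_\theta^{(j)}}{1+\|e\|_1}.$$

This is a polynomial of degree at most $40d$ in $\theta$. For $\theta\in\mathcal B$, it is a strictly positive probability vector, and

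$$[\![\bar f-f]\!]\le4n^{-10d}.\tag{8}$$

**Step 3: Constructing a Markov approximation.** For $\theta\in\mathcal B$, let $\nu_\theta$ be the state law after one segment started from $\nu_*$. Taking $x=e_s$ in Assumption 3.6 shows that $\nu_*\ge\eta$ entrywise. Restricting a block's record to the injective probe shows that the true block-record kernel is $p\gamma$-injective. Hence (7) gives, for every $\theta\in\mathcal B$:

- $\nu_\theta\ge\eta/2$ entrywise.
- The block-record kernel is $(p\gamma/2)$-injective.
- The latent chain contracts total variation by a factor of $1/2$ every $\tau$ blocks. After one segment, any initial law is therefore within $\varepsilon$ of stationarity in $\ell_1$.

Let $\alpha_\theta(x,s)$ be the joint law of a segment record and its terminal state, starting from $\nu_\theta$. Let $\beta_\theta(y\mid s)$ be the law of a segment record starting from $s$. Step 2 applies to both, since $\alpha_\theta$ is a marginal of two segments started from $\nu_*$. Define

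$$Q_\theta(x,y)=\sum_s\bar\alpha_\theta(x,s)\,\bar\beta_\theta(y\mid s)=\rho_\theta(x)\,q_\theta(y\mid x),$$

where $\rho_\theta$ is the first marginal. Let $Q_\theta^0=\sum_s\alpha_\theta\beta_\theta$ be the exact counterpart. It is a marginal of three segments started from $\nu_*$. By (7) and (8), $[\![Q-Q^0]\!]\le C\varepsilon$.

For every initial law $b$, we claim that

$$\mathbb E_{\theta,b}\big\|\mathbb P_{\theta,b}(x_2=\cdot\mid x_1)-q_\theta(\cdot\mid x_1)\big\|_1\le C\varepsilon.\tag{9}$$

The exact conditional law is $\sum_s\mathrm{post}_b(s)\beta_\theta(\cdot\mid s)$. We reach $q_\theta$ by three replacements.

1. Replace $\mathrm{post}_b$ by $\mathrm{post}_{\nu_\theta}=\alpha_\theta(\cdot\mid x_1)$. By Lemma B.1, this costs at most $\sqrt{2/\eta}\,n^{-10d}$.
2. Replace $\alpha_\theta(\cdot\mid x_1)$ by $\bar\alpha_\theta(\cdot\mid x_1)$. Since $b\le(2/\eta)\nu_\theta$, this costs at most $(4/\eta)\|\alpha_\theta-\bar\alpha_\theta\|_1$.
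3. Replace $\beta_\theta$ by $\bar\beta_\theta$. This costs at most $4n^{-10d}$.

As $1/\eta\le n$, this proves (9).

Let $\omega_\theta$ be the exact stationary law of one segment under $\theta$. Both marginals of $Q_\theta$ are within $C\varepsilon$ of $\omega_\theta$ in $\ell_1$. Moreover, two steps of $q_\theta$ from any law $\rho$ satisfy

$$\|\rho q_\theta^2-\omega_\theta\|_1\le C\varepsilon.\tag{10}$$

Indeed, $\rho q_\theta$ is a mixture of the $\bar\beta_\theta(\cdot\mid s)$, so it is within $\varepsilon$ of the law of $x_1$ under some $\mathbb P_{\theta,b}$. By (9), $\rho q_\theta^2$ is within $C\varepsilon$ of the corresponding law of $x_2$. That law is within $\varepsilon$ of $\omega_\theta$.

**Step 4: Comparing Hellinger distances.** Put $R_\theta=q_\theta/q_*$ and $h_\theta^2=\mathbb E_{Q_*}(\sqrt{R_\theta}-1)^2$. Thus $h_\theta$ is the Hellinger distance between $\rho_*(x)q_\theta(y\mid x)$ and $Q_*(x,y)$. Data processing gives

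$$\mathsf h(\rho_*q_\theta^2,\rho_*q_\theta)\le\mathsf h(\rho_*q_\theta,\rho_*)\le h_\theta+\mathsf h(\rho_*q_*,\rho_*)\le h_\theta+C\sqrt\varepsilon.$$

By (10), both $\mathsf h(\omega_\theta,\omega_*)$ and $\mathsf h(\rho_\theta,\rho_*)$ are at most $2h_\theta+C\sqrt\varepsilon$. Consequently,

$$\mathsf h(Q_\theta,Q_*)\le\mathsf h(\rho_\theta,\rho_*)+h_\theta\le3h_\theta+C\sqrt\varepsilon.\tag{11}$$

Now apply Lemma 3.2 to one segment, with each model started from its own stationary law. Lemma 3.7 supplies an event $\mathcal E$ with $\omega_*(\mathcal E)\ge1/2$ on which $\lambda\ge p\eta^2k/16$. Therefore

$$\sum_x\sqrt{\omega_\theta(x)\omega_*(x)}\,\big(1+\tfrac12k\Delta_\theta^2\mathbf 1_{\mathcal E}(x)\big)\le1.$$

By (7), $\mathsf h^2(\omega_\theta,\omega_*)\le2\xi+C\varepsilon\le1/16$. Hence $\sum_{\mathcal E}\sqrt{\omega_\theta\omega_*}\ge\omega_*(\mathcal E)-\mathsf h(\omega_\theta,\omega_*)\ge1/4$. It follows that $k\Delta_\theta^2\le4\mathsf h^2(\omega_\theta,\omega_*)$, and so

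$$N\Delta_\theta^2\le C(Jh_\theta^2+1).\tag{12}$$

**Step 5: Bounding the local envelope.** Fix $\sigma^2\ge1/n$. In this step, all maxima are over $\theta\in\mathcal B$ with $h_\theta\le\sigma$. We show that $F_\sigma=\max|\sqrt{R_\theta}-1|$ satisfies

$$\mathbb E_{Q_*}F_\sigma^2\le\Lambda\sigma^2,\qquad\Lambda=Cd^{10}.\tag{13}$$

Write $Q_\theta-Q_*=v_\theta+v'_\theta$, where $v_\theta$ is the sum of the parts of $Q_\theta^0$ of degrees one, two and three. The $v_\theta$ lie in a fixed linear space of dimension $D\le(d+1)^3$. By (7), $[\![v']\!]\le2\xi^4+C\varepsilon\le3/n$.

For $z=(x,y)$, let $\phi_z(t)=\min\{t^2/Q_*(z),|t|\}$. This function increases with $|t|$ and satisfies $\phi_z(\sum_{i\le l}t_i)\le l^2\sum_{i\le l}\phi_z(t_i)$. Also, for $t\ge-Q_*(z)$,

$$\tfrac16\phi_z(t)\le\big(\sqrt{Q_*(z)+t}-\sqrt{Q_*(z)}\big)^2\le\phi_z(t).$$

Thus (11) gives $\sum_z\phi_z(v_\theta(z))\le C\sigma^2$ for each $\theta$ under consideration.

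From these $v_\theta$, choose a basis of their span with maximal absolute determinant. This is a barycentric spanner in the sense of Awerbuch and Kleinberg (2008). By Cramer's rule, each $v_\theta$ has coordinates in $[-1,1]$ in this basis. Hence $\sum_z\max\phi_z(v_\theta(z))\le CD^3\sigma^2$. Restoring $v'_\theta$ yields

$$\sum_z\max\big(\sqrt{Q_\theta(z)}-\sqrt{Q_*(z)}\big)^2\le CD^3\sigma^2.$$

The same argument gives the same bound for the marginals $\rho_\theta$. Finally,

$$\sqrt{\rho_*}\,\big|\sqrt{q_\theta}-\sqrt{q_*}\big|\le\big|\sqrt{Q_\theta}-\sqrt{Q_*}\big|+\sqrt{q_\theta}\,\big|\sqrt{\rho_\theta}-\sqrt{\rho_*}\big|,$$

and $\sum_y\max q_\theta(y\mid x)\le\sum_s[\![\bar\beta(\cdot\mid s)]\!]\le3S$. Squaring, maximizing and summing proves (13).

**Step 6: Controlling independent pairs.** Let $Z_1,\dots,Z_I$ be i.i.d. from $Q_*$, with $1\le I\le n$. We show that, with probability at least $1-\delta$,

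$$\sum_{i=1}^I\log R_\theta(Z_i)\le-\tfrac12Ih_\theta^2+C\Gamma\qquad\text{for all }\theta\in\mathcal B.\tag{14}$$

Set $B=\log(64\Lambda)$. Let $\psi(t)=2(\sqrt t-1)$ for $t\le1$, and $\psi(t)=\min\{\log t,B\}$ for $t\ge1$. Then

$$\log t\le\psi(t)+(\log t-B)_+,\qquad\psi(t)\le2(\sqrt t-1),\qquad|\psi(t)|\le\min\{B,2|\sqrt t-1|\}.$$

In particular, $\mathbb E\psi(R_\theta)\le-h_\theta^2$ and $\mathbb E\psi(R_\theta)^2\le4h_\theta^2$.

Because $\psi$ is continuous and nondecreasing, an inequality $\psi(R_\theta(x,y))>t$ is either constant in $\theta$ or has the form $Q_\theta(x,y)>t'\rho_\theta(x)q_*(y\mid x)$. This has degree at most $80d$ in $\theta$. By Lemma B.2(b), the class $\{\psi(R_\theta)\}$ has VC-subgraph dimension $V\le Cd\log d$. By (13), Lemma B.2(a) applies to its subclass $h_\theta\le\sigma$, with $v=4\sigma^2$.

For the truncated tail, put $E_\sigma=\max_{h_\theta\le\sigma}(\log R_\theta-B)_+$. If $h_\theta\le\sigma$ and $R_\theta\ge4$, then $R_\theta\le4F_\sigma^2$. Hence

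$$\mathbb Ee^{E_\sigma}\le1+4e^{-B}\Lambda\sigma^2=1+\sigma^2/16.$$

So $\sum_iE_\sigma(Z_i)\le I\sigma^2/16+t$ with probability at least $1-e^{-t}$.

Apply both bounds for every $j\ge0$, with $\sigma_j^2=2^j/I$ and $t_j=j+2+\log(1/\delta)$. The total failure probability is at most $\delta$. Writing $u_j=V\log\Lambda+t_j$, we obtain, whenever $h_\theta\le\sigma_j$,

$$\sum_i\log R_\theta(Z_i)\le-Ih_\theta^2+C\big(\sqrt{2^ju_j}+Bu_j\big)+\frac{2^j}{16}+t_j\le-Ih_\theta^2+\frac{2^j}{4}+C\Gamma.$$

The last step uses the arithmetic–geometric mean inequality, $j\le2\cdot2^{j/2}$, and $B\le C\log d$. The least $j$ with $h_\theta\le\sigma_j$ satisfies $2^j\le1+2Ih_\theta^2$. This proves (14).

**Step 7: Returning to the trajectory.** Let $Z_i=(x_i,x_{i+1})$ for $2\le i\le J-1$. Under the truth, the law of $Z_i$ given $x_{1:i-2}$ is within $C\varepsilon$ of $Q_*$, because one full segment intervenes. Along each residue class modulo three, the joint law is therefore within $Cn\varepsilon$ of an i.i.d. law. Applying (14) to the three classes gives, with probability at least $1-4\delta$,

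$$\sum_{i=2}^{J-1}\log R_\theta(Z_i)\le-\tfrac12(J-2)h_\theta^2+C\Gamma\qquad\text{for all }\theta\in\mathcal B.\tag{15}$$

Define the probability law

$$\widetilde{\mathbb P}_\theta=\mathbb P_\theta(x_1,x_2)\Big(\prod_{i=2}^{J-1}q_\theta(x_{i+1}\mid x_i)\Big)\mathbb P_\theta(x_+\mid x_{1:J}),$$

using an arbitrary belief after histories of probability zero. Apply (9) with $b$ equal to the belief given $x_{1:i-1}$, and telescope over $i$. This gives $\|\mathbb P_\theta-\widetilde{\mathbb P}_\theta\|_1\le Cn\varepsilon$. A change of measure then yields

$$\mathbb P_*\big(\mathbb P_\theta>2\widetilde{\mathbb P}_\theta,\ \operatorname{gap}(\theta)\le d\log n\big)\le n^d\,\mathbb P_\theta\big(\mathbb P_\theta>2\widetilde{\mathbb P}_\theta\big)\le Cn^{d+1}\varepsilon.$$

The sum of these probabilities over $\mathcal B$ is at most $Cn^{3d+1}\varepsilon\le\delta$. We may thus assume that $\mathbb P_\theta\le2\widetilde{\mathbb P}_\theta$ at the observed trajectory for every $\theta\in\mathcal B$ with $\operatorname{gap}(\theta)\le d\log n$.

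The first and last factors of $\widetilde{\mathbb P}_\theta$ are mixtures of laws started from single states. By (7), they are bounded, uniformly over $\mathcal B$, by functions $U_1(x_1,x_2)$ and $U_2(x_+)$, each of mass at most $2S$. The function $U_1U_2\prod_{i=2}^{J-1}q_*(x_{i+1}\mid x_i)$ has mass at most $4S^2$. By Markov's inequality, it is at most $4S^2\mathbb P_*/\delta$ with probability at least $1-\delta$.

On these events, every remaining candidate satisfies

$$e^{-\operatorname{gap}(\theta)}\le\frac{8S^2}{\delta}\prod_{i=2}^{J-1}R_\theta(Z_i).$$

Combining this with (15) and (12) proves (6). ∎

## Appendix D. Verifying the probe assumption

We first record a transfer inequality. If $M$ is column-stochastic and $\gamma$-injective, then

$$\kappa(U,MV)\ge\tfrac12\gamma\,\kappa(U,V).\tag{16}$$

To prove it, let $Z=U\operatorname{diag}(x)V^\top$, and suppose $\|ZM^\top-fg^\top\|_1=\epsilon$ with $\|f\|_1=1$. Put $\varsigma=\operatorname{sign}(f)$. Then $\|\varsigma^\top ZM^\top-g^\top\|_1\le\epsilon$, so $\|(Z-f\varsigma^\top Z)M^\top\|_1\le2\epsilon$. Applying injectivity to each row shows that $Z$ is within $2\epsilon/\gamma$ of the matrix $f\varsigma^\top Z$, which has rank at most one. This gives (16).

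**Proof of Lemma 3.10(a).** By symmetry of $\kappa$ and (16), it suffices to show $\kappa(I,V)\ge\Delta/4$, where $\Delta=\operatorname{sep}(V)\le2$.

Let $\|g\|_1=1$. If a column $V_s$ is at distance less than $\Delta/4$ from the line $\mathbb Rg$, then $\|V_s\mp g\|_1<\Delta/2\le1$ for one sign. This sign is determined by the sign of $\mathbf 1^\top g$. Hence at most one column is this close to the line.

The rows of $\operatorname{diag}(x)V^\top$ are $x_sV_s^\top$. Its distance from any $fg^\top$ is therefore at least $(\Delta/4)(\|x\|_1-\|x\|_\infty)$. ∎

The following lemma replaces the robust Kruskal theorem.

**Lemma D.1.** Let $U,V,\hat U,\hat V$ be column-stochastic with $S$ columns, and suppose $\kappa=\kappa(U,V)>0$. Put $Z_s=U_sV_s^\top$ and $\hat Z_j=\hat U_j\hat V_j^\top$. If every $Z_s$ is within $\ell_1$ distance $\epsilon$ of $\operatorname{span}\{\hat Z_j\}$, then, after a permutation,

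$$\max_s\|\hat Z_s-Z_s\|_1\le134\,\epsilon/\kappa^2.$$

*Proof.* We may assume $\epsilon<\kappa^2/67$, since these distances are at most two. Write $Z(x)=\sum_sx_sZ_s$ and $m_s(x)=\sum_{t\ne s}|x_t|$. For every $s$,

$$\|x\|_1\le|\mathbf 1^\top x|+2m_s(x).\tag{17}$$

The entries of $Z(x)$ sum to $\mathbf 1^\top x$. Thus (3) with $R=0$ and (17) give $\|Z(x)\|_1\ge\kappa\|x\|_1/3$.

By hypothesis, there is a linear map $Z'$ into $\operatorname{span}\{\hat Z_j\}$ with $\|Z'(x)-Z(x)\|_1\le\epsilon\|x\|_1$. It is injective. Hence the $\hat Z_j$ are linearly independent, and $Z'$ maps onto their span.

Write $\hat Z_j=Z'(x)$, and let $s$ maximize $|x_s|$. Then $m_s(x)\le\epsilon\|x\|_1/\kappa$ and $|\mathbf 1^\top x-1|\le\epsilon\|x\|_1$. Applying (17) to $x-e_s$ gives $\|x-e_s\|_1\le3\epsilon\|x\|_1/\kappa$. So $\|x\|_1\le2$, and

$$\|\hat Z_j-Z_s\|_1\le\zeta:=8\epsilon/\kappa.$$

It remains to show that two indices $i\ne j$ cannot select the same $s$. Suppose they do, and put $t=\|\hat Z_i-\hat Z_j\|_1>0$. The vectors $f=(\hat U_i-\hat U_j)/t$ and $g=(\hat V_i-\hat V_j)/t$ have $\ell_1$ norm at most one, by marginalization. Hence

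$$E=(\hat Z_i-\hat Z_j)/t=f\hat V_i^\top+\hat U_jg^\top$$

is within $2\zeta$ of $E_0=fV_s^\top+U_sg^\top$.

Write $E=Z'(y)$. Then $\|y\|_1\ge1/2$ and $|\mathbf 1^\top y|\le\epsilon\|y\|_1$. Also,

$$\|Z(y)-E_0\|_1\le(\epsilon+4\zeta)\|y\|_1\le33\epsilon\|y\|_1/\kappa.$$

Apply (3) with $x=e_s+ay$ and $R=(U_s+af)(V_s+ag)^\top$. Divide by $a$ and let $a\downarrow0$. This gives $\kappa\,m_s(y)\le\|Z(y)-E_0\|_1$. By (17), $\|y\|_1\le67\epsilon\|y\|_1/\kappa^2<\|y\|_1$, a contradiction. ∎

Column $s$ of $M_\theta^u$ is the product of $O_\theta e_s$ and $F_\theta^ue_s$, where $F_\theta^{av}=M_\theta^vT_\theta^a$ and $F_\theta^{\emptyset}=\mathbf 1^\top$. Suppose that, under a common labeling, both $M_\theta^v$ and $M_\theta^{av}$ are within $\zeta$ of their true counterparts. Marginalizing gives the same bound for $O_\theta$ and $F_\theta^{av}$. If $M_*^v$ is $\gamma$-injective, then

$$\gamma\|T_\theta^a-T_*^a\|\le\|F_\theta^{av}-F_*^{av}\|+\|(M_\theta^v-M_*^v)T_\theta^a\|\le2\zeta.\tag{18}$$

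**Proof of Lemma 3.10(b).** Let $\epsilon=\max_{u\in\mathcal U}\|M_*^u-M_\theta^uX\|$, and let $F_\theta$ stack the matrices $F_\theta^u/(A+1)$. The rows of $F_*$ belonging to the probes $aw$ form the matrix $\frac A{A+1}\operatorname{diag}(M_*^w,\dots,M_*^w)\mathbf T_*$. Passing to a submatrix cannot increase the distance to rank one, so (16) gives $\kappa(O_*,F_*)\ge\gamma\kappa/4$.

Apply Lemma D.1 to $(O_*,F_*)$ and $(O_\theta,F_\theta)$. It gives one labeling under which $\|M_\theta^u-M_*^u\|\le CA\epsilon/(\gamma\kappa)^2$ for all $u\in\mathcal U$. By (18), $\operatorname{err}(\theta)\le CA\epsilon/(\gamma^3\kappa^2)$. ∎

**Proof of Theorem 3.11.** Take $H=2$, $w=\emptyset$, $p=\pi_{\min}$ and $\gamma=\sigma_O/\sqrt S$. Lemma 3.10 gives $\iota=c\gamma^5\Delta_T^2/A$.

For excitation, take $L=1$ and condition only on the last observation and action of the block. By Jensen's inequality and stationarity,

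$$\mathbb E|x^\top b_2|\ge\sum_{o,a}\pi(a\mid o)\,|x^\top T_*^aD_{*,o}\nu_*|\ge\pi_{\min}\sum_a\|O_*\operatorname{diag}(\nu_*)(T_*^a)^\top x\|_1.$$

The right side is at least $\eta\|x\|_2$, with $\eta=\pi_{\min}\sigma_O\nu_{\min}\bar\sigma_T$. Substitute these values in (2). ∎

**Proof of Theorem 3.13.** Case (ii) is Lemma 3.10(b). For case (i), put $t=\sigma_T/\sqrt S$, $g=\sigma_M/\sqrt S$ and $\epsilon=\max_{u\in\mathcal U}\|M_*^u-M_\theta^uX\|$.

Fix $a$, and write its probe as $av$ with $v=a'w$. The matrices $F_*^v$ and $M_*^v$ are $gt$-injective. The matrices $F_*^{av}$ and $M_*^{av}$ are $gt^2$-injective, which justifies $\gamma=\kappa_0$. By Lemma 3.10(a), both $\kappa(O_*,F_*^v)$ and $\kappa(O_*,F_*^{av})$ are at least $\kappa_0$.

Lemma D.1 matches the columns of $M_\theta^{av}$ and $M_*^{av}$ to within $\zeta_1=134\epsilon/\kappa_0^2$. Hence each column of $M_*^vT_*^a$ is within $\zeta_1$ of the column span of $M_\theta^v$. Since $\|(T_*^a)^{-1}\|\le1/t$, each column of $M_*^v$ is within $\zeta_1/t$ of that span. A second application of Lemma D.1 matches $M_\theta^v$ and $M_*^v$ to within $\zeta_2=134\zeta_1/(t\kappa_0^2)$.

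As $a$ varies, this produces $2A$ permutations, and each matches $O_\theta$ to $O_*$ within $\zeta_2$. If $\zeta_2<\Delta_O/2$, they coincide, and (18) gives $\operatorname{err}(\theta)\le2\zeta_2/(gt)$. Otherwise, $\operatorname{err}(\theta)\le2\le4\zeta_2/\Delta_O$. In both cases, $\operatorname{err}(\theta)\le C\epsilon/\kappa_0^6$. ∎

## Appendix E. Lower bounds

**Proof of Proposition 3.9.** Obtain $\theta_t$ by moving mass $t$ between the two given entries. The identity permutation gives error $2t$. Every other permutation gives error at least $\operatorname{sep}(O_*)-2t\ge2t$.

The $\chi^2$ divergence of the original column from the modified one is at most $3t^2/q$. A path uses this column at most $n$ times. Summing over complete paths and applying data processing gives

$$\mathbb E_*e^{\operatorname{gap}(\theta_t)}\le(1+3t^2/q)^n.$$

Markov's inequality proves (i). Jensen's inequality gives $\mathrm{KL}(\mathbb P_*\|\mathbb P_{\theta_t})\le3nt^2/q$. No estimate has error less than $t$ for both models, so (ii) follows from the two-point testing bound $\frac14e^{-\mathrm{KL}}$ (Tsybakov, 2009, Theorem 2.2). ∎

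**Proof of Proposition 3.12.** Choose $i\ne j$ with $T_*^ae_i=T_*^ae_j$ for all $a$. Let $X$ be the identity matrix with column $i$ replaced by $(1-t)e_i+te_j$. Define

$$O_\theta=O_*X,\qquad T_\theta^a=X^{-1}T_*^a,\qquad\mu_\theta=X^{-1}\mu_*.$$

Since $\mathbf 1^\top X=\mathbf 1^\top$, positivity makes this a valid parameter for small $t>0$.

We have $XT_\theta^aD_{\theta,o}=T_*^aD_{*,o}X$. Only column $i$ needs checking, and on both sides it equals $((1-t)O_*(o\mid i)+tO_*(o\mid j))\,T_*^ae_i$. Moving $X$ through the likelihood product shows that the two likelihoods agree.

For small $t>0$, column $i$ of $O_\theta$ is not a column of $O_*$. Hence $\operatorname{err}(\theta)>0$. ∎
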